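# Batch Active Causal Discovery with Cascaded Oracles: A Tight Approximation Bound for Every Cascade

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a batch of causal experiments can be chosen in polynomial time when the experiments may be run on a cascade of imperfect oracles. The goal is to maximize the mutual information with the real model under a budget. This objective is not submodular, and the greedy method can be arbitrarily bad. For mechanisms that are linear in their parameters and an isotropic Gaussian cascade, we show that the difficulty is governed by one number. This is the *width* $w$, the largest number of simulators whose information about the real model agrees within a factor of two. We first design an algorithm with approximation ratio $\Omega(1/\sqrt w)$, for all dimensions, noise levels and costs. We then prove that this order is optimal for every fixed cascade, unless NP = RP. If the algorithm may spend $b$ times the budget, the optimal ratio is $\Theta(\min\{1,\sqrt{b/w}\})$. Without linearity or isotropy, no constant ratio is possible even with two oracles.

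## 1 Introduction

Interventions are the most direct way to learn a causal model, but they are expensive. Bayesian active causal discovery therefore looks for the batch of interventions that is most informative about the model [2, 3]. If all experiments are run on the real system, the information about the full model is submodular. With equal costs, the greedy method then reaches a $1-1/e$ fraction of the optimum [4].

Zhang, Li, Chen and Xie [1] allowed each experiment to be run on one of $M$ oracles, which range from a cheap simulator to the real system and are linked by a Gaussian cascade. They observed that submodularity is lost. Their remedy constrains the fitted model so that outcomes are nearly independent given the real system. The resulting bound for the greedy method has an additive loss, and its factor decays with the ratio between the largest and smallest costs. They asked for batch strategies that need neither the greedy method nor this constraint.

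The question is difficult for two reasons. First, experiments on a simulator share its error, so two experiments can reveal something that neither reveals alone. Second, this effect accumulates along the cascade. The union of two batches can be worth $\Omega(M)$ times the sum of their values, so the objective is far from being even subadditive.

We answer the question for the conjugate form of the model, where mechanisms may be nonlinear in the variables but are linear in the parameters. For every cascade, the best ratio achievable in polynomial time is

$$\Theta\big(1/\sqrt w\big),$$

unless NP = RP. Thus arbitrarily many oracles of well-separated quality allow a constant ratio, while the worst cascades with $M$ oracles have ratio $\Theta(1/\sqrt M)$.

Our contributions are the following. (1) We introduce an optimistic acquisition function, which bounds the true information gain and has diminishing returns. (2) We use it to design an algorithm with ratio $1/(9\sqrt{w/b}+20)$ at $b$ times the budget. (3) We prove a matching hardness bound $O(\sqrt{b/w})$ for each fixed cascade. (4) We show that a constant ratio becomes impossible if linearity or isotropy is dropped.

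## 2 Preliminaries

### 2.1 Structure Causal Model

We consider additive noise models on ordered variables $X_1,\dots,X_d$. Oracle $m$ has a parameter $\phi_m\in\mathbb R^p$ and generates

$$X_i=h_i(X_1,\dots,X_{i-1})^\top\phi_m+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\tau_{m,i}^2).\tag{1}$$

The noises are independent. Their variances and the feature maps $h_i$ are known, and the $h_i$ may be nonlinear. A linear Gaussian DAG is the case where $\phi_m$ lists the weights of all edges compatible with the order. An unknown order or graph is treated in Corollary 5.

### 2.2 Cascaded Fidelity Model

Oracle $M\ge2$ is the real system. As in [1, 5], the prior is

$$\phi_1\sim\mathcal N(0,I),\qquad \phi_m\mid\phi_1,\dots,\phi_{m-1}\sim\mathcal N(a_m\phi_{m-1}+\mu_m,\ \sigma_m^2I),\tag{2}$$

where we take $a_m\ne0$ and $\sigma_m>0$ to be scalars. After shifting each $\phi_m$ and multiplying it by a scalar, we may assume

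$$\phi_m\sim\mathcal N(0,I),\qquad \operatorname{Cov}(\phi_i,\phi_j)=\frac{\rho_i}{\rho_j}I\quad(i\le j),\qquad 0<\rho_1<\dots<\rho_M=1.$$

Let $\mathbf K$ be the covariance of $\Phi=(\phi_1,\dots,\phi_M)$, and put

$$\nu_m=1-\rho_m^2,\qquad c_m=-\log\nu_m=\frac2p\,I(\phi_m;\phi_M).$$

Thus $c_m$ measures how much one coordinate of simulator $m$ says about the real system.

### 2.3 Batch Multi-Fidelity Active Causal Discovery

An experiment $e=\{(j,v),m\}$ draws one sample $x_e$ from oracle $m=m(e)$ under $\mathrm{do}(X_j=v)$. It costs $\lambda_e=\lambda_m$, where $0<\lambda_1\le\dots\le\lambda_M$. A batch $S$ is a multiset from a finite list $\mathcal E$ of experiments, and $\lambda(S)$ is its total cost. Samples are independent given $\Phi$. We write $+$ for multiset union.

**Definition 1** (Batch design). Let $F(S)=2I(x_S;\phi_M)$. Given a budget $C$, let $\mathrm{OPT}=\max\{F(S):\lambda(S)\le C\}$. An algorithm has *ratio $\alpha$ at budget factor $b\ge1$* if it returns a batch $\hat S$ with $\lambda(\hat S)\le bC$ and $\mathbb E F(\hat S)\ge\alpha\,\mathrm{OPT}$.

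This is objective (7) of [1] before any data are collected. The factor 2 only simplifies formulas. We discard experiments that cost more than $C$, and let $n=C/\lambda_1$, which bounds the size of a feasible batch.

By (1), the log-likelihood of $x_e$ is quadratic in $\phi_{m(e)}$. Its negative Hessian is a matrix $A_e\succeq0$, which may depend on $x_e$. We assume $\mathbb E\log(1+\|A_e\|)<\infty$, so that all quantities below are finite. Let $A^{[m]}$ be the block-diagonal matrix with $A$ in block $m$ and zeros elsewhere, and let $\mathbf A_S=\sum_{e\in S}A_e^{[m(e)]}$. The posterior of $\Phi$ is Gaussian with precision $\mathbf K^{-1}+\mathbf A_S$.

For a block-diagonal $\mathbf A\succeq0$, consider the Gaussian law with precision $\mathbf K^{-1}+\mathbf A$. Under this law, let $P_m(\mathbf A)$ be the covariance of $\phi_m$, and let $P'_m(\mathbf A)$ be its covariance given $\phi_M$. Then

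$$F(S)=\mathbb E f(\mathbf A_S),\qquad f(\mathbf A)=-\log\det P_M(\mathbf A).\tag{3}$$

## 3 The Slice Method

Our method, called Slice, has two components. The first uses an optimistic acquisition function to build batches that are larger than the budget allows. The second slices these batches along the cascade into affordable pieces. All proofs are in the appendix.

### 3.1 Optimistic Acquisition Function

**Why the true gain is a poor guide.** The greedy method repeatedly adds the affordable experiment with the largest gain per unit cost. It fails even when costs play no role.

**Proposition 1.** *For every cascade with $M=2$ and every $k\ge1$, there is an instance in which all affordable experiments have the same cost and the greedy method obtains at most $(3/k)\,\mathrm{OPT}$.*

**Replacing the gain.** The gain from adding a matrix $A$ at fidelity $m$ is

$$f(\mathbf A+A^{[m]})-f(\mathbf A)=\log\det(I+P_m(\mathbf A)A)-\log\det(I+P'_m(\mathbf A)A).\tag{4}$$

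Indeed, both sides equal $2I(A^{1/2}\phi_m+\xi;\phi_M)$ under the above Gaussian law, where $\xi$ is standard noise. Both terms on the right decrease as data accumulate, so their difference need not be monotone. However, data can never make a simulator more correlated with the real system than it was under the prior.

**Lemma 2.** *For all $m$ and all block-diagonal $\mathbf A\succeq0$, we have $P'_m(\mathbf A)\succeq\nu_mP_m(\mathbf A)$.*

We therefore score an experiment as if the correlation were still $\rho_m$.

**Definition 2** (Optimistic score). Let

$$g_m(A\mid\mathbf A)=\log\det(I+P_m(\mathbf A)A)-\log\det(I+\nu_mP_m(\mathbf A)A).\tag{5}$$

The score of a fresh run of $e$ after $S$ is $G(e\mid S)=\mathbb E\,g_{m(e)}(A_e\mid\mathbf A_S)$. The total score of a batch is $\Gamma(S)=\sum_{e\in S}G(e\mid S-e)$, with multiplicities counted.

### 3.2 Width of the Cascade

**Definition 3** (Width). The width of the cascade is

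$$w=\max_{m<M}\ \#\{j:\ m\le j<M,\ c_j<2c_m\}.$$

Hence $1\le w\le M-1$, and $c_{m+w}\ge2c_m$ whenever $m+w<M$. The next theorem takes the place of submodularity.

**Theorem 3.** *For all batches $S,S'$ and experiments $e$:*

*(a) $0\le F(S+e)-F(S)\le G(e\mid S)\le F(\{e\})$, and $G(e\mid S+S')\le G(e\mid S)$.*

*(b) If no fidelity in $S'$ exceeds any fidelity in $S$, then $F(S+S')\le F(S)+F(S')$.*

*(c) If all fidelities in $S$ are congruent modulo $w$, then $\Gamma(S)\le9F(S)$.*

*Remark.* The ordering in (b) is essential. For interleaved fidelities the inequality can fail by a factor $\Omega(w)$, as Lemma 8 shows with $N=r=1$.

### 3.3 Batch Intervention

To *slice* a batch, we sort it by fidelity and cut it into consecutive pieces. A new piece starts whenever the next experiment would raise the cost of the current piece above $bC$. An empty batch gives one empty piece.

**Algorithm 1 (Slice).** Set

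$$t=2\sqrt{bw},\qquad B=\max_{e}\frac{C\,F(\{e\})}{\lambda_e},\qquad R=\Big\lceil400n^2\big(22\sqrt t+\sqrt{\log|\mathcal E|}\big)^2\Big\rceil.$$

If $B=0$, return the empty batch. Otherwise, for $s=1,\dots,R$:

1. Define a distribution on $\mathcal E$ by $\pi_s(e)\propto\exp\big(B^{-1}\sqrt{8\log|\mathcal E|/R}\,\sum_{s'<s}y_{s'}(e)\big)$.
2. Form $S_s$ by taking, independently for each $e$, a Poisson number of copies of $e$ with mean $tC\pi_s(e)/\lambda_e$.
3. Set $y_s(e)=C\,G(e\mid S_s)/\lambda_e$ for every $e$.
4. Slice $S_s$. Also divide $S_s$ into $w$ classes by fidelity modulo $w$, and slice each class.

Return the piece $\hat S$ with the largest value of $F$ among all pieces produced.

Only $\hat S$ is sent to the oracles. As is usual for the greedy method, we count evaluations of the acquisition functions. If the $A_e$ do not depend on the outcomes, $F$ and $G$ are explicit log-determinants. Otherwise they are expectations of explicit log-determinants.

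**Theorem 4.** *For every cascade and every $b\ge1$, Slice returns a batch with $\lambda(\hat S)\le bC$ and*

$$\mathbb E F(\hat S)\ \ge\ \frac{\mathrm{OPT}}{9\sqrt{w/b}+20}.$$

*Its expected number of steps and evaluations of $F$ and $G$ is polynomial in $|\mathcal E|$, $n$, $M$ and $b$.*

The square root balances two losses. Slicing a batch of cost $tC$ loses a factor of order $t/b$, and the optimism of the score loses a factor of order $w/t$.

**Unknown graphs and earlier data.** Let $Z$ be a finite-valued structure, such as a DAG or an order, that determines the equations (1) for all oracles and is independent of $\Phi$ under the prior. Let $D$ be data from earlier experiments, and put

$$F_D(S)=\mathbb E[f(\mathbf A_D)\mid D]+2I(x_S;Z,\phi_M\mid D).$$

The first term does not depend on $S$. It records what $D$ has already revealed about $\phi_M$ given $Z$.

**Corollary 5.** *With expectations taken under the posterior given $D$, Slice finds a batch of cost at most $bC$ with*

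$$\mathbb E F_D(\hat S)\ \ge\ \frac{\max_{\lambda(S)\le C}F_D(S)-2H(Z\mid D)}{9\sqrt{w/b}+20}.$$

## 4 Related Works

**Multi-fidelity Design.** The closest work is [1], whose cascade is an autoregressive model in the sense of Kennedy and O'Hagan [5]. Li et al. [6] state a near $1-1/e$ bound for a weighted greedy method with a related predictive objective. Their argument treats the mutual information as submodular, and Proposition 1 rules out such a bound for our objective. Ramon et al. [7] study sensors that differ in noise and cost but observe the same parameter, where submodularity does hold.

**Design without Submodularity.** Guarantees based on the submodularity ratio [8, 9] depend on spectral quantities that can vanish as measurements become precise. Levine and How [10] study sensor selection with nuisance variables in Gaussian trees. When the $A_e$ are deterministic, our problem is also that of scheduling sensors to estimate the final state of the system (2). Such filtering objectives are generally not submodular [11]. Known results cover estimation of the whole trajectory [12], instance-dependent bounds [13], and inapproximability for general dynamics [14]. To our knowledge, neither bound in terms of the width or the length of the cascade was known.

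**Techniques.** Lemma 2 is related to contraction results for filters [15, 16]. The score (5) is an integral of ridge leverage scores [17], and our leave-one-out sampling argument follows Clarkson [18] and Cohen et al. [19]. Cost shares with diminishing returns were used to analyze independent sampling in [20]. Averaging an inequality over a no-regret sequence follows the smoothness method [21]. Our reduction uses the multi-prover and random-partition pattern of Feige [22].

## 5 Optimality

This section addresses three questions. (1) Can any efficient method do better than Slice? (2) Are the assumptions needed? (3) How do the coefficients of the cascade affect the answer?

### 5.1 Overall Optimality

**Theorem 6.** *Fix a cascade (2) with rational coefficients, and fix $b\ge1$ with $w\ge256b$. Unless NP = RP, no randomized polynomial-time algorithm has ratio $16\sqrt{b/w}$ at budget factor $b$ for this cascade.*

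*This holds even if the graph is a known star, the $A_e$ are deterministic, $n$ is polynomially bounded, all oracles offer the same interventions, and higher fidelities have higher cost and lower noise.*

When $w<256b$, Theorem 4 already gives a constant ratio. With ratios capped at one, the optimal ratio is therefore

$$\Theta\Big(\min\big\{1,\sqrt{b/w}\big\}\Big)$$

for every such cascade, with absolute constants. In particular, a budget factor of order $w$ is necessary and sufficient for a constant ratio.

### 5.2 Necessity of the Assumptions

**Theorem 7.** *Let $M=2$, and fix $b\ge1$ and $\alpha>0$. Unless NP = RP, no randomized polynomial-time algorithm has ratio $\alpha$ at budget factor $b$ after any one of the following changes:*

*(i) the coefficient $a_2$ may be a diagonal matrix;*

*(ii) the mechanisms may be nonlinear in the parameters;*

*(iii) the objective is the increment $I(x_S;\phi_2\mid D)$ for arbitrary earlier data $D$.*

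Thus the unrestricted problem of [1] has no constant ratio, and the first term of $F_D$ cannot be omitted from Corollary 5.

### 5.3 Influence of the Cascade Coefficients

Let $a_m=a$ and $\sigma_m=\sigma$, as in [1].

If $a^2+\sigma^2=1$, then $\rho_m^2=a^{2(M-m)}$. Convexity of $-\log(1-x)$ gives $c_{m+k}\ge a^{-2k}c_m$, so $w\le\lceil\log2/\log a^{-2}\rceil$. For fixed $a$, Slice has a constant ratio however many oracles there are.

If $a=\sigma=1$, then $c_m=\log\frac M{M-m}$, which lies in $[\log2,2\log2)$ for $M/2\le m<3M/4$. Hence $w\ge\lfloor M/4\rfloor$, and the optimal ratio at $b=1$ is $\Theta(1/\sqrt M)$.

## 6 Conclusion

We have determined, up to an absolute constant, the approximability of batch design for every isotropic Gaussian cascade with conjugate mechanisms. The obstacle is the number of simulators of similar quality. Costs, dimension and measurement precision do not enter the bound.

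Several questions remain. Our upper and lower constants differ, and Theorem 6 says nothing about small widths. For an unknown graph, our guarantee has an additive entropy term and assumes that all oracles share the graph. We also compare only with the best batch, and not with the best sequential policy.

# Appendix

## A Proof of Proposition 1

Take a root with three children. Their parameters are $(\theta^0,\dots,\theta^k)$, $\theta'$ and $\theta''$, respectively. Let $\lambda_1=1$ and $C=k+1<\lambda_2$. Choose the features so that different values of the root give the following experiments on oracle 1:

- $e_0$ reads $\theta^0$, and $e_i$ reads $\theta^0+\eta\theta^i$ for $1\le i\le k$, each with noise variance $\eta^4$.
- $e'$ reads both $\theta^0$ and $\theta'$ with noise variance $\eta$.
- $e''$ reads $\theta''$ with noise variance 1.

Let $\eta\to0$. Then $F(\{e'\})\to2c_1$, while every other experiment has value at most $c_1$. So the greedy method starts with $e'$.

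After this, the predictive variance of each $e_i$ is $\eta(1+o(1))$, with or without conditioning on $\phi_2$. Its gain therefore tends to zero, and so does the gain of repeating $e'$. Each of the first $k$ copies of $e''$ has a positive gain that does not depend on $\eta$, and leaves the other gains unchanged. Hence the greedy method takes $k$ copies of $e''$. It reads only three coordinates, so its value is at most $3c_1$.

The batch $\{e_0,\dots,e_k\}$ determines $k+1$ coordinates of $\phi_1$ up to noise of size $O(\eta)$. Its value tends to $(k+1)c_1$. ∎

## B Proof of Lemma 2

The case $m=M$ is trivial. Write $\mathbf A=\operatorname{diag}(A_1,\dots,A_M)$. The prior is a Gaussian Markov chain, so

$$\mathbb E\Big[\exp\Big(-\tfrac12\sum_{i\le j}\phi_i^\top A_i\phi_i\Big)\,\Big|\,\phi_j,\dots,\phi_M\Big]\ \propto\ \exp\big(-\tfrac12\phi_j^\top\bar A\phi_j\big)\tag{6}$$

for a symmetric $\bar A$ determined by $A_1,\dots,A_j$. The left side is bounded, so $\bar A\succeq0$. The same statement holds with the order of the chain reversed.

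Consider the law with precision $\mathbf K^{-1}+\mathbf A$, and put $r=\rho_j/\rho_{j+1}$. By (6) and its reversal, the pair $(\phi_j,\phi_{j+1})$ has precision

$$\Omega=\frac1{1-r^2}\begin{pmatrix}I&-rI\\-rI&I\end{pmatrix}+\begin{pmatrix}\bar A&0\\0&\bar A'\end{pmatrix},\qquad\bar A,\bar A'\succeq0.$$

Therefore $\Omega_{12}\Omega_{22}^{-1}\Omega_{21}\preceq\frac{r^2}{1-r^2}I\preceq r^2\Omega_{11}$, and

$$\operatorname{Cov}(\phi_j)^{-1}=\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21}\succeq(1-r^2)\operatorname{Cov}(\phi_j\mid\phi_{j+1})^{-1}.$$

Let $Q_{ij}=P_i^{-1/2}\operatorname{Cov}(\phi_i,\phi_j)P_j^{-1/2}$, so that

$$\operatorname{Cov}(\phi_i\mid\phi_j)=P_i^{1/2}(I-Q_{ij}Q_{ij}^\top)P_i^{1/2}.$$

The preceding inequality says that $\|Q_{j,j+1}\|\le\rho_j/\rho_{j+1}$. The precision $\mathbf K^{-1}+\mathbf A$ is block tridiagonal, so the law is still Markov and $Q_{mM}=Q_{m,m+1}\cdots Q_{M-1,M}$. Thus $\|Q_{mM}\|\le\rho_m$, which gives $P'_m\succeq(1-\rho_m^2)P_m$. ∎

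## C Proof of Theorem 3

We prove each statement for fixed matrices $A_e$ and then take expectations. Define the increasing functions

$$\psi(q)=\frac q{1+q},\qquad\gamma_m(q)=\log\frac{1+q}{1+\nu_mq}=\int_{\nu_m}^1\psi(uq)\frac{du}u.$$

Then $g_m(A\mid\mathbf A)=\operatorname{tr}\gamma_m(A^{1/2}P_m(\mathbf A)A^{1/2})$. We use the fact that the trace of an increasing function is monotone in the semidefinite order.

### C.1 Part (a)

We have $\nu_mP_m\preceq P'_m\preceq P_m$. By (4), the gain lies between $0$ and $g_m(A\mid\mathbf A)$. In particular, $f$ is monotone. Since $P_m(\mathbf A)$ is nonincreasing in $\mathbf A$, so is $g_m(A\mid\mathbf A)$. Finally, $P_m(0)=I$ and $P'_m(0)=\nu_mI$, so $g_m(A\mid0)=f(A^{[m]})$.

### C.2 Part (b)

Choose $m$ so that $S'$ uses fidelities at most $m$ and $S$ uses fidelities at least $m$. Apply (6) to $\mathbf A_{S'}$ with $j=m$. Replacing $\mathbf A_{S'}$ by $\bar A^{[m]}$ does not change the law of $(\phi_m,\dots,\phi_M)$, whether or not $\mathbf A_S$ is also present. By (a),

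$$f(\mathbf A_S+\mathbf A_{S'})=f(\mathbf A_S+\bar A^{[m]})\le f(\mathbf A_S)+f(\bar A^{[m]})=f(\mathbf A_S)+f(\mathbf A_{S'}).$$

### C.3 Part (c)

Write $\mathbf A_S=\operatorname{diag}(A_1,\dots,A_M)$, and let $L$ be the set of fidelities $m<M$ used by $S$. From one element of $L$ to the next, $c_m$ at least doubles.

**Step 1: an integral bound.** For $0<u\le1$, let

$$\mathbf A(u)=u\sum_{m:\ \nu_m\le u}A_m^{[m]}.$$

Under the precision $\mathbf K^{-1}+\mathbf A(u)$, let $\Sigma(u)$ be the covariance of $\Phi$, and let $\Sigma'(u)$ be its covariance given $\phi_M$.

Suppose $e\in S$ has fidelity $m$ with $\nu_m\le u$. Then $\mathbf A(u)-uA_e^{[m]}\preceq\mathbf A_{S-e}$, so

$$\begin{aligned}
\operatorname{tr}\psi\big(uA_e^{1/2}P_m(\mathbf A_{S-e})A_e^{1/2}\big)
&\le\operatorname{tr}\psi\big(uA_e^{1/2}P_m(\mathbf A(u)-uA_e^{[m]})A_e^{1/2}\big)\\
&=\operatorname{tr}\big[uA_eP_m(\mathbf A(u))\big].
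\end{aligned}$$

The equality uses $P_m(\mathbf A+A^{[m]})=(P_m(\mathbf A)^{-1}+A)^{-1}$ and the Woodbury identity. Integrating and summing over $e$ gives

$$\sum_{e\in S}g_{m(e)}(A_e\mid\mathbf A_{S-e})\le\int_0^1\operatorname{tr}[\mathbf A(u)\Sigma(u)]\frac{du}u.\tag{7}$$

We split $\Sigma$ as $(\Sigma-\Sigma')+\Sigma'$.

**Step 2: the first part.** Let $\mathbf K'$ be the prior covariance of $\Phi$ given $\phi_M$. Computing $2I(\mathbf A^{1/2}\Phi+\xi;\phi_M)$ in two ways gives

$$f(\mathbf A)=\log\det(I+\mathbf K\mathbf A)-\log\det(I+\mathbf K'\mathbf A).$$

Away from the points $\nu_m$, we have $\frac d{du}\mathbf A(u)=\mathbf A(u)/u$, and hence

$$\frac d{du}f(\mathbf A(u))=\frac1u\operatorname{tr}\big[\mathbf A(u)(\Sigma(u)-\Sigma'(u))\big].$$

At the points $\nu_m$, the function $f(\mathbf A(u))$ can only jump upward. So this part of (7) is at most $f(\mathbf A(1))=f(\mathbf A_S)$.

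**Step 3: the second part.** Block $M$ of $\Sigma'(u)$ is zero. For $m\in L$ and $u\ge\nu_m$, its $m$th diagonal block is at most $(\nu_m^{-1}I+uA_m)^{-1}$, as we see by discarding the data at all other fidelities. This part of (7) is therefore at most

$$\sum_{m\in L}\int_{\nu_m}^1\operatorname{tr}\psi(u\nu_mA_m)\frac{du}u=\sum_{m\in L}\operatorname{tr}\gamma_m(\nu_mA_m)\le\sum_{m\in L}c_m\operatorname{tr}Y_m,$$

where $Y_m=\psi(\nu_mA_m)$ satisfies $0\preceq Y_m\preceq I$. The last step uses $\gamma_m(q)=-\log(1-\rho_m^2\psi(q))\le c_m\psi(q)$, which follows from convexity. It remains to show that

$$\sum_{m\in L}c_m\operatorname{tr}Y_m\le8f(\mathbf A_S).\tag{8}$$

**Step 4: separated oracles have weakly correlated errors.** By monotonicity, we may assume $A_M=0$ in (8), and we restrict all block matrices to $L$. Put $\kappa_m=\rho_m^2/\nu_m=e^{c_m}-1$, which also at least doubles along $L$.

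The errors $\phi_m-\rho_m\phi_M$ are independent of $\phi_M$ and have covariance $\mathbf K'$. For $i\le j$, the correlation between the errors at $i$ and $j$ in any one coordinate is

$$\frac{\rho_i/\rho_j-\rho_i\rho_j}{\sqrt{\nu_i\nu_j}}=\sqrt{\kappa_i/\kappa_j}.$$

The row sums of this correlation matrix are at most $1+2\sum_{k\ge1}2^{-k/2}<6$. Hence $\mathbf K'\preceq6\operatorname{diag}(\nu_mI)$.

Let $\mathbf U$ be the block column with blocks $\rho_mI$. Then $f(\mathbf A_S)=\log\det(I+J)$, where

$$J=\mathbf U^\top\mathbf A_S^{1/2}\big(I+\mathbf A_S^{1/2}\mathbf K'\mathbf A_S^{1/2}\big)^{-1}\mathbf A_S^{1/2}\mathbf U\ \succeq\ \frac16\sum_{m\in L}\rho_m^2A_m(I+\nu_mA_m)^{-1}=\frac16\sum_{m\in L}\kappa_mY_m.$$

Take a unit eigenvector $x$ of $J$ with eigenvalue $e^z-1$, and let $y_m=x^\top Y_mx\in[0,1]$. Then $\sum_m\kappa_my_m\le6(e^z-1)$. If $z=0$, all $y_m$ vanish. If $z>0$, then

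$$\sum_{m\in L:\,c_m\le z}c_my_m\le2z,\qquad\sum_{m\in L:\,c_m>z}c_my_m\le\frac z{e^z-1}\sum_{m\in L}\kappa_my_m\le6z.$$

The first bound is a geometric sum. The second holds because $c/(e^c-1)$ is decreasing. Summing over an orthonormal eigenbasis of $J$ proves (8). Thus (7) is at most $9f(\mathbf A_S)$. ∎

## D Proofs of Theorem 4 and Corollary 5

### D.1 Theorem 4

Every piece costs at most $bC$, and the running time is clear from the algorithm. Single experiments are feasible, so $B\le n\,\mathrm{OPT}$. If $B=0$, then $\mathrm{OPT}=0$ by Theorem 3(a), so assume $B>0$.

Write $\hat F=F(\hat S)$ and $k_s=\lambda(S_s)/C$. By Theorem 3(a), $y_s(e)\in[0,B]$ and $\hat F\le F(\emptyset)+bB\le2bB$.

**Comparison with the optimum.** Let $S^*$ be an optimal batch. Theorem 3(a) gives

$$\mathrm{OPT}\le F(S_s+S^*)\le F(S_s)+\sum_{e\in S^*}\frac{\lambda_e}C\,y_s(e),$$

and the weights $\lambda_e/C$ sum to at most one. For every sequence of rewards in $[0,B]$, the exponential weights in step 1 satisfy [23, Theorem 2.2]

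$$\max_e\frac1R\sum_sy_s(e)\le\frac1R\sum_s\langle\pi_s,y_s\rangle+B\sqrt{\frac{\log|\mathcal E|}{2R}}.$$

A Poisson variable $X$ with mean $\mu$ satisfies $\mathbb E[Xh(X-1)]=\mu\,\mathbb E h(X)$ for $h\ge0$. Applying this to each $e$, conditionally on the earlier rounds, gives $\mathbb E\,\Gamma(S_s)=t\,\mathbb E\langle\pi_s,y_s\rangle$. Therefore

$$\mathrm{OPT}\le\frac1R\sum_s\mathbb E\Big[F(S_s)+\frac{\Gamma(S_s)}t\Big]+B\sqrt{\frac{\log|\mathcal E|}R}.\tag{9}$$

**Slicing.** Any two consecutive pieces cost more than $bC$ together. So a batch of cost $kC$ gives at most $2k/b+1$ pieces. By Theorem 3(b),

$$F(S_s)\le(2k_s/b+1)\hat F.$$

The $w$ classes give at most $2k_s/b+w$ pieces in total. By the diminishing returns of $G$, the total score $\Gamma(S_s)$ is at most the sum of the total scores of these pieces. By Theorem 3(c),

$$\Gamma(S_s)\le9(2k_s/b+w)\hat F.$$

**Averaging.** Given the earlier rounds, $k_s$ has mean $t$ and variance $t\sum_e\pi_s(e)\lambda_e/C\le t$. The average $\bar k=R^{-1}\sum_sk_s$ thus satisfies $\mathbb E|\bar k-t|\le\sqrt{t/R}$, and

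$$\mathbb E[\bar k\hat F]\le t\,\mathbb E\hat F+2bB\sqrt{t/R}.$$

Substituting in (9) and using $t\ge2$, we obtain

$$\mathrm{OPT}\le\Big(\frac{2t}b+1+\frac{18}b+\frac{9w}t\Big)\mathbb E\hat F+\frac{B\big(22\sqrt t+\sqrt{\log|\mathcal E|}\big)}{\sqrt R}.$$

The coefficient of $\mathbb E\hat F$ is at most $8.5\sqrt{w/b}+19$. By the choice of $R$, the last term is at most $\mathrm{OPT}/20$. Since $8.5\cdot20/19<9$, the theorem follows. ∎

### D.2 Corollary 5

Given $Z$, the model is conjugate. Run Slice with

$$\tilde F(S)=\mathbb E[f(\mathbf A_D+\mathbf A_S)\mid D],\qquad\tilde G(e\mid S)=\mathbb E[g_{m(e)}(A_e\mid\mathbf A_D+\mathbf A_S)\mid D].$$

Parts (a) and (c) of Theorem 3 still hold, because adding $\mathbf A_D$ lowers $g$ and raises $f$. For (b), split $D$ at the same fidelity $m$ that separates $S$ and $S'$. Apply Appendix C.2 to the two sides, and then use monotonicity to restore all of $D$ on each side.

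Appendix D.1 uses only these three properties and nonnegativity, so it applies to $\tilde F$. By the chain rule,

$$F_D(S)-\tilde F(S)=2I(x_S;Z\mid D)\in[0,\,2H(Z\mid D)],$$

which gives the claim. ∎

## E Proof of Theorem 6

We use the following consequence of the PCP and parallel repetition theorems [24, 25], in the regular form obtained from [22]. A *Label Cover* instance is a biregular bipartite graph on $(U,V)$, with a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ on each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every $\delta>0$, there are constant alphabet sizes for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies at most a $\delta$ fraction.

Choose $c>0$ and a set $W$ of $w$ fidelities below $M$ such that $c\le c_m<2c$ for all $m\in W$. The standardization in Section 2.2 changes only fixed constants below, so the instance can be written with rational numbers in the original coordinates.

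### E.1 The Gadget

Fix positive integers $N$ and $r$, and let $T=2r$. A gadget parameter consists of $N$ *shared* blocks $\theta^1,\dots,\theta^N\in\mathbb R^r$ and $w$ *private* blocks $\beta^m\in\mathbb R^r$, one for each $m\in W$.

For $i\in[T]$, split the Vandermonde row $(1,i,\dots,i^{2r-1})$ into halves $y_i,z_i\in\mathbb R^r$. All $T$ rows are linearly independent, and so are any $r$ of the $y_i$. For $m\in W$, $i\in[T]$ and $k\in[N]$, define

$$\ell_{m,i,k}=y_i^\top\theta^k+\eta\,z_i^\top\beta^m.$$

A *regular reading* of $(m,i,k)$ is the value of $\ell_{m,i,k}$ at oracle $m$, plus Gaussian noise of standard deviation $\eta^2$. In a multiset of regular readings, fidelity $m$ is *crowded* if, for some $k$, the triple $(m,i,k)$ is read for more than $r$ different $i$. The *value* of the multiset is twice its information about the gadget parameter of oracle $M$.

**Lemma 8.** *For all sufficiently small $\eta>0$:*

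*(a) If for each $m\in W$ there is a $k$ such that all $T$ triples $(m,i,k)$ are read, the value is at least $0.95\,crw$.*

*(b) If $q$ fidelities are crowded, the value is at most $2cr(N+q+1)$.*

*Proof.* (a) Inverting the Vandermonde matrix recovers block $\beta^m$ of oracle $m$, up to independent Gaussian noise of size $O(\eta)$. Different $m$ involve different coordinates, which are independent. The value of these statistics tends to $r\sum_{m\in W}c_m\ge crw$.

(b) Remove the noise, which can only increase the value. Repeated readings are now redundant, so there are finitely many cases. At each crowded fidelity $m$, replace the readings by all shared blocks and the block $\beta^m$ of oracle $m$. This also can only increase the value.

The observation is now $L_\eta\Phi$, where the matrix $L_\eta$ is continuous in $\eta$ and does not involve $\phi_M$. The matrix $L_0$ has full row rank, because an uncrowded fidelity applies at most $r$ of the $y_i$ to each shared block. Since $\operatorname{Cov}(\phi_1,\dots,\phi_{M-1}\mid\phi_M)$ is positive definite, the value

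$$\log\det\operatorname{Cov}(L_\eta\Phi)-\log\det\operatorname{Cov}(L_\eta\Phi\mid\phi_M)$$

is continuous at $\eta=0$.

At $\eta=0$, the observation involves only $r(N+q)$ coordinates, at fidelities in $W$. The coordinates are independent Markov chains, so the value is at most $r(N+q)\max_{m\in W}c_m\le2cr(N+q)$. Continuity in each of the finitely many cases proves (b). ∎

### E.2 The Instance

Choose the constants in the following order. Let $N=\lceil\sqrt{12bw}\rceil$. Take $r$ with $wN2^{-r}\le1/2$, then $\delta$ with $wT^4N^2\delta\le1/2$, then a rational $\eta$ as in Lemma 8. A large integer $\Delta$ will be chosen last.

A *test* is a tuple $(v,u_1,\dots,u_T,\chi)$, where $v\in V$, each $u_i$ is a neighbor of $v$, and $\chi:\Sigma_V\to[N]$ is any map. In a uniformly random test, the $u_i$ are independent given $v$, each $u_iv$ is a uniform edge, and $\chi$ is uniform and independent of the rest.

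The causal graph has a root, and one child for each pair of a test and a *copy* $l\in[\Delta^M]$. Each child has its own gadget parameter. For each $m\in W$, partition the copies into groups of size $\Delta^m$.

There is one intervention value of the root for each tuple $(m,\mathcal G,i,u,\sigma)$. Here $m\in W$ is its *type*, $\mathcal G$ is a group for $m$, $i\in[T]$, $u\in U$ and $\sigma\in\Sigma_U$. This value *touches* a child if $l\in\mathcal G$ and $u_i=u$. The features are defined so that a touched child has mean

$$\tau_m\eta^{-2}\,\ell_{m,i,\chi(\pi_{uv}(\sigma))},$$

and an untouched child has mean zero. Every value can be run on every oracle $m'$. The noise levels, costs and budget are

$$\tau_{m'}=\Delta^{-Mm'},\qquad\lambda_{m'}=\Delta^{m'},\qquad C=wT|U|\Delta^M.$$

The instance has polynomial size. When $m'=m$, each touched child receives a regular reading. We call the readings with $m'\ne m$ *stray*.

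The children are independent, so $F(S)$ is the sum of their values. Let $\bar F(S)$ be their average value.

### E.3 Stray Readings

A value of type $m$ touches a fraction $\Delta^{m-M}/|U|$ of the children. Spending $\Lambda$ on type $m$ at oracle $m'$ therefore gives $wT\Delta^{m-m'}\Lambda/C$ readings per child on average. For a batch of cost at most $bC$, the average numbers of readings are at most

$$bwT\quad(m'=m),\qquad bwT/\Delta\quad(m'>m),\qquad bwT\Delta^M\quad(m'<m).\tag{10}$$

A reading has signal-to-noise ratio $\mathrm{SNR}=O(\Delta^{2M(m'-m)})$, with a constant independent of $\Delta$. By Appendix C.1, it adds at most $\log(1+\mathrm{SNR})$ to the value. So stray readings add at most $O(\Delta^{-1}\log\Delta)+O(\Delta^{-M})$ to $\bar F$. Fix $\Delta$ so that this is at most $cr$.

### E.4 Completeness

Suppose a labeling $\sigma(\cdot)$ satisfies all edges. Run every value $(m,\mathcal G,i,u,\sigma(u))$ once on oracle $m$. The cost is exactly $C$. Each child receives the readings $(m,i,\chi(\sigma(v)))$ for all $m$ and $i$. By Lemma 8(a),

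$$\bar F\ge0.95\,crw.\tag{11}$$

### E.5 Soundness

Suppose every labeling satisfies at most a $\delta$ fraction of the edges, and let $\lambda(S)\le bC$. Draw a uniformly random child. For a fidelity $m\in W$ and the child's copy $l$, let $L_i(u)$ be the set of labels $\sigma$ such that $S$ runs $(m,\mathcal G,i,u,\sigma)$ on oracle $m$, where $\mathcal G\ni l$. Put $Z_m=\sum_i|L_i(u_i)|$. If $m$ is crowded at this child, one of three events occurs.

**Event 1: $Z_m>NT/12$.** By (10), $\sum_m\mathbb EZ_m\le bwT$. By Markov's inequality, these events have total probability at most $12bw/N$, summed over $m$.

**Event 2: $Z_m\le NT/12$, and two of the sets $\pi_{u_iv}(L_i(u_i))$ intersect.** Fix $l$ and $i\ne j$, and let $\varepsilon$ be the probability of this event for the pair $i,j$. Label each $u$ with a random element of $L_i(u)$. Label each $v$ by choosing a random neighbor $u'$ and projecting a random element of $L_j(u')$. Use any label when a list is empty.

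The lists in the event have size at most $NT$. So this labeling satisfies at least an $\varepsilon/(NT)^2$ fraction of the edges in expectation, and $\varepsilon\le(NT)^2\delta$. Event 2 thus has probability at most $T^4N^2\delta$.

**Event 3: neither of the above occurs, and $m$ is crowded.** Condition on everything except $\chi$. The projected lists are disjoint. For a fixed $k$, the events "$(m,i,k)$ is read" are therefore independent over $i$. Their probabilities sum to at most $Z_m/N\le r/6$. At least $r$ of them occur with probability at most

$$(r/6)^r/r!\le(e/6)^r\le2^{-r}.$$

Summing over $k$, Event 3 has probability at most $N2^{-r}$.

The number $q$ of crowded fidelities hence satisfies

$$\mathbb Eq\le\frac{12bw}N+wT^4N^2\delta+wN2^{-r}\le N+1.\tag{12}$$

By Lemma 8(b) and Appendix E.3,

$$\bar F(S)\le2cr(2N+2)+cr\le cr\big(4\sqrt{12bw}+9\big)\le14.5\,cr\sqrt{bw},\tag{13}$$

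where the last step uses $\sqrt{bw}\ge16$.

### E.6 Completing the Proof

Suppose an algorithm has ratio $16\sqrt{b/w}$. On satisfiable instances, (11) gives $\mathbb E\bar F(\hat S)\ge15.2\,cr\sqrt{bw}$. Every batch of cost at most $bC$ has $\bar F\le2cr(N+w+1)+cr$, which is a constant. So $\bar F(\hat S)\ge15\,cr\sqrt{bw}$ with probability bounded away from zero.

In the other case, (13) always holds. Since $\bar F$ is a normalized log-determinant of a rational matrix, it can be computed accurately enough to tell these outcomes apart in polynomial time. This gives a one-sided randomized algorithm for Label Cover, and NP = RP. ∎

## F Proof of Theorem 7

Use the instance of Appendix E with $W=\{1\}$ and $c=c_1$. Set $\lambda_2>bC$, so that there are no stray readings. Fix $\varepsilon>0$, and now choose $N$, $r$ and $\delta$, in this order, so that

$$12b/N+N2^{-r}+T^4N^2\delta\le\varepsilon.$$

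In one gadget, write $\theta_m$ and $\beta_m$ for the shared and private parameters of oracle $m$. Let $\tilde\theta$ be the shared vector that enters the readings of oracle 1. In each variant, we arrange that $\tilde\theta$ is a nondegenerate Gaussian, that $(\tilde\theta,\theta_2)$ is independent of $(\beta_1,\beta_2)$, and that

$$2I(\tilde\theta;\theta_2)\le\varepsilon cr.\tag{14}$$

**Variant (i).** Let $\tilde\theta=\theta_1$, and take the entries of $a_2$ on the shared coordinates small enough.

**Variant (ii).** Let $\mathsf N$ be the standard normal distribution function. In the mechanisms, replace each shared coordinate $x$ by $\mathsf N^{-1}(k\mathsf N(x)\bmod1)$, for a large fixed integer $k$. This map preserves the standard normal law.

Condition on the corresponding coordinate of $\theta_2$. Then $x$ is Gaussian with variance less than one, so $\mathsf N(x)$ has a continuous density $h$ on $[0,1]$. The density of $k\mathsf N(x)\bmod1$ is $k^{-1}\sum_{j=0}^{k-1}h((y+j)/k)$, which tends to 1 uniformly. Its divergence from the uniform law tends to zero. By data processing, this divergence is at most that of $h$, whose expectation is $c/2$. Dominated convergence gives (14) for large $k$.

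**Variant (iii).** Let $\tilde\theta=\theta_1$, and let $D$ consist of readings of all coordinates of $\theta_2$ with small noise. As the noise tends to zero, $I(\theta_1;\theta_2\mid D)\to0$. In this variant, all quantities are conditional on $D$.

In all three variants, the chain rule and (14) show that the readings $x$ of a gadget satisfy

$$2I(x;\beta_2)\le2I(x;\theta_2,\beta_2)\le2I(x;\beta_2)+\varepsilon cr.$$

The pair $(x,\beta_2)$ is Gaussian, so $I(x;\beta_2)$ can be computed efficiently. For small $\eta$, the quantity $2I(x;\beta_2)$ has three properties:

- It is always at most $2I(\beta_1;\beta_2)=cr$.
- It is at least $0.95\,cr$ in the situation of Lemma 8(a).
- It is at most $\varepsilon cr$ if fidelity 1 is not crowded. This follows from the continuity argument of Lemma 8(b), since at $\eta=0$ the noiseless readings are independent of $\beta_2$.

Satisfiable instances thus have a batch of cost $C$ with average value at least $0.95\,cr$. In the other case, the first inequality of (12) shows that at most an $\varepsilon$ fraction of the children are crowded. Every batch of cost at most $bC$ then has average value at most $3\varepsilon cr$.

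Take $\varepsilon=\min\{\alpha,1\}/10$. The gap between $0.95\,\alpha cr$ and $3\varepsilon cr$ exceeds the evaluation error $\varepsilon cr$, so the argument of Appendix E.6 gives NP = RP. ∎
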